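\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}_s^d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\soft}{\mathrm{soft}}

\title{Private Minibatch Optimization with Sparse Gradients\\ Needs Many Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

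\begin{document}
\maketitle

\begin{abstract}
Ghazi, Guzm\'an, Kamath, Kumar and Manurangsi gave a differentially private (DP) minibatch method for losses with $s$-sparse gradients. Its batch size is random and ranges over all powers of two, up to the size of the dataset. We show that such a range of sizes is necessary. Consider any method that passes each random batch of gradients through its own $\rho$-zCDP mechanism and has $\ell\le\ln(1/\alpha)$ batch sizes available. For nonsmooth convex losses in high dimension, and $\rho\le1/\ln(1/\alpha)$, the optimal number of gradient evaluations for excess risk $\alpha$ is
\[
\Theta\Big(\sqrt{s\ln(d)/\rho}\;\cdot\;\ell\,\alpha^{-2-1/\ell}\Big),
\]
and further batch sizes do not help. Thus a fixed batch size gives the rate $n^{-1/3}$, two sizes give $n^{-2/5}$, and no choice of sizes removes the factor $\sqrt{\ln n}$ from the bound of Ghazi et al. We also prove the lower bound for arbitrary $(\eps,\delta)$-DP mechanisms with polynomially small $\delta$, with $\sqrt s/\eps$ as the leading factor.
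\end{abstract}

\section{Introduction}

In a model with large embedding tables, a single training example touches few parameters. Ghazi, Guzm\'an, Kamath, Kumar and Manurangsi \cite{GGKKM} proved that this makes differentially private (DP) convex optimization nearly independent of the dimension. If all individual gradients are $s$-sparse, then $n$ examples suffice for excess risk $\tilde O(s^{1/4}/\sqrt{\eps n})$.

Such models are commonly trained by minibatch methods, which repeatedly draw a batch, privatize its gradients and update the model \cite{GHK}. The batch size is usually a single tuned number. The minibatch method of \cite[Section 5]{GGKKM} is unusual in this respect. To cancel the bias of sparse mean estimation, it draws a batch of size $2^j$ with probability proportional to $2^{-j}$. Most of its batches are tiny, a few contain a constant fraction of the data, and its guarantee carries an extra factor $\sqrt{\ln n}$.

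One might hope that a better mechanism or update rule would attain the same rate with one well-chosen batch size. For dense gradients in high dimension, one size is indeed optimal \cite{MN}. The lower bounds of \cite{GGKKM} leave this hope open, since they come from mean estimation, which needs only one batch. We show that it fails, and we determine the value of each additional batch size.

\subsection{Our Results}

We study \emph{batch methods} (Definition~\ref{def:batch}). In each round, such a method chooses a batch size, one feasible query point per example, and a private mechanism. It then sees the output of the mechanism on the gradients of a random batch. All choices may be adaptive, and neither the form of the output nor the amount of computation is restricted. The cost is the number $n$ of gradient evaluations, which for a one-pass method is the sample size. Table~\ref{tab:rates} gives the optimal cost.

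\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\bf Number of batch sizes & \bf Cost of excess risk $\alpha$ & \bf Excess risk at cost $n$\\
\hline\hline
one & $n_0\,\alpha^{-3}$ & $(n_0/n)^{1/3}$\\ \hline
two & $n_0\,\alpha^{-5/2}$ & $(n_0/n)^{2/5}$\\ \hline
$\ell\le\ln(1/\alpha)$ & $n_0\,\ell\,\alpha^{-2-1/\ell}$ & $(\ell n_0/n)^{\ell/(2\ell+1)}$\\ \hline
unrestricted & $n_0\,\alpha^{-2}\ln(1/\alpha)$ & $\sqrt{n_0\ln(n/n_0)/n}$\\ \hline
\end{tabular}
\caption{Batch methods for convex losses with $s$-sparse gradients, in polynomially large dimension $d$. Under $\rho$-zCDP, with $n_0=\sqrt{s\ln(d)/\rho}$, all entries are tight up to absolute constants (Corollary~\ref{cor:tight}). Under $(\eps,\delta)$-DP they are lower bounds with $n_0=\sqrt s/\eps$ and upper bounds with $n_0=\sqrt{s\ln(d)\ln(1/\delta)}/\eps$. Earlier lower bounds grow as $\alpha^{-2}$ in every row.}
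\label{tab:rates}
\end{table}

The last row shows how far the minibatch result of \cite{GGKKM} can be improved. Run with their Gaussian projection mechanism on a dataset of size $n$, their Algorithm~4 is a batch method of cost $O(n)$ with $\rho\asymp\eps^2/\ln(1/\delta)$. For $n\ge n_0^2$ and large $d$, every such method has worst-case excess risk
\[
\Omega\bigg(\frac{\sqrt{\ln n}\,[s\ln(d)\ln(1/\delta)]^{1/4}}{\sqrt{\eps n}}\bigg).
\]
Their guarantee exceeds this by a factor $\sqrt{\ln(1/\delta)}$. Its factors $\sqrt{\ln n}$ and $\ln^{1/4}d$ are both necessary for this class of methods.

In Section~\ref{sec:upper}, we prove the upper bounds. The algorithm follows the bias reduction of \cite{GGKKM}, but imitates each missing batch size with a nearby available one. We bound the variance coordinate by coordinate, which saves a logarithmic factor.

In Section~\ref{sec:lower}, we prove the lower bounds. The idea is as follows. Suppose that a fraction $p$ of the examples share a subproblem whose relevant coordinates must be discovered in order, $s$ at a time. A batch of size $B$ contains about $pB$ of these examples. If $pB\ll n_0$, privacy limits its progress to $(pB/n_0)^2$ steps. If $pB\gg n_0$, it still makes only one step. So only batches of size about $n_0/p$ are used efficiently. For any $p$ between $\alpha^2$ and $1$, the unit ball has room for $1/p$ subproblems with about $p/\alpha^2$ steps each. We combine subproblems whose frequencies fall in the gaps between the available batch sizes. The same construction shows that the distribution of batch sizes in \cite{GGKKM} is essentially forced (Proposition~\ref{prop:profile}).

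In Section~\ref{sec:block}, we prove the limit on progress in one subproblem. For zCDP we use a change of measure. This is not enough for approximate DP, where a mechanism can publish a gradient exactly once $O(\ln(1/\delta)/\eps)$ examples share it. We therefore give each hidden coordinate two possible names, and let examples choose between them with a random bias. Finding either name then requires Fisher information about the bias, and privacy limits the total Fisher information in a round.

\subsection{Related Work}

The setting, the bias-reduced method and the use of block-diagonal instances come from \cite{GGKKM}. Their blocks are copies of one mean estimation problem. Ours are sequential problems with different frequencies. Randomized multilevel debiasing is taken from Blanchet and Glynn \cite{BG}; see \cite{HCH} for its advantages over a fixed level in nonprivate optimization. Our estimate for soft thresholding is a form of the oracle inequality of Donoho and Johnstone \cite{DJ}.

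The closest lower bound is due to Menart and Nikolov \cite{MN}, and our model is a variant of their private oracle model. For dense gradients and zCDP oracles they show that $\Theta(\sqrt{d/\rho}\,\alpha^{-2})$ evaluations are needed in high dimension. They also show that small batches are costly, and that DP-SGD with one batch size is optimal. Embedded in $s$ coordinates, their instance can therefore give no more than $\sqrt{s/\rho}\,\alpha^{-2}$ in any row of Table~\ref{tab:rates}. Their model lets the method select examples and query infeasible points, which ours does not. Locally private oracles, the case $B=1$, are studied in \cite{ACMT}.

Several ingredients of our proofs are known. Graded offsets that force sequential discovery go back to Nemirovski \cite{Nem}; see \cite{DG} for randomized methods. Information bounds from group privacy are due to Bun and Steinke \cite{BS}. Our distribution of biases is that of Tardos's fingerprinting code \cite{Tar}, and such codes were brought to DP in \cite{BUV}. Lemma~\ref{lem:fisher} adapts the tracing argument of \cite{CWZ}, which was used to bound the Fisher information of private transcripts in \cite{CCV}.

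\subsection{Future Directions}

Our lower bounds concern batch methods, not all private algorithms. They do not cover methods that keep secret state between batches, such as correlated noise \cite{KMS}. Nor do they cover output perturbation, which avoids the factor $\sqrt{\ln n}$ for the empirical risk \cite[Theorem 7.1]{GGKKM}.

Within the model, three questions remain. Under approximate DP, our bounds on the cost differ by a factor $\sqrt{\ln(d)\ln(1/\delta)}$, and the lower bound assumes i.i.d.\ examples. Under pure DP our lower bounds apply, but we do not know the optimal dependence on $s$. Finally, our hard losses are nonsmooth and their gradient supports vary with the query point, so the smooth case may behave differently.

\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\cX$ for its unit ball in $\RR^d$ with $d\ge2$, and $\Sp=\{g\in\RR^d:\|g\|_0\le s,\ \|g\|\le1\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

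An \emph{instance} has a loss $f(x,z)$ that is convex in $x\in\cX$, with a fixed choice of subgradients $\nabla f(x,z)\in\Sp$. In stochastic optimization (SO), the risk is $F(x)=\EE_{z\sim\mathcal D}f(x,z)$. In empirical risk minimization (ERM), $F$ is the average loss over a dataset $S$. We work with SO unless we say otherwise. For Lipschitz constant $L$ and radius $D$, replace $\alpha$ by $\alpha/(LD)$ throughout.

\begin{definition}[Privacy]
Let $P,P'$ range over the output laws of a mechanism on two inputs that differ in one entry. The mechanism is \emph{$(\eps,\delta)$-DP} if $P(E)\le e^\eps P'(E)+\delta$ for all events $E$. It is \emph{$\rho$-zCDP} if the R\'enyi divergences satisfy $D_r(P\|P')\le\rho r$ for all $r>1$.
\end{definition}

\begin{definition}[Batch method]\label{def:batch}
In round $t$, as a function of its coins and the earlier messages, a \emph{batch method} chooses a size $B_t\ge1$, points $x_{t,1},\dots,x_{t,B_t}\in\cX$, and a mechanism $\cM_t$ on $(\Sp)^{B_t}$. A batch $z_{t,1},\dots,z_{t,B_t}$ is drawn independently of the past: i.i.d.\ from $\mathcal D$ in SO, and uniformly without replacement from $S$ in ERM. The method sees only the message
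\[
Y_t=\cM_t\big(\nabla f(x_{t,1},z_{t,1}),\dots,\nabla f(x_{t,B_t},z_{t,B_t})\big),
\]
computed with fresh randomness. When it stops, it outputs $\hat x\in\cX$.

The method is $\rho$-zCDP, or $(\eps,\delta)$-DP, if every $\cM_t$ is. It has \emph{budget} $n$ if $\sum_tB_t\le n$ always. A \emph{menu} is a set, fixed in advance, that contains every $B_t$. The method is \emph{$\alpha$-accurate} if on every instance $F(\hat x)-\min_\cX F\le\alpha$ with probability at least $1/2$.
\end{definition}

For $\ell\in\{1,2,\dots,\infty\}$, define
\[
\Phi_\ell(\alpha)=\min\{k\,\alpha^{-2-1/k}:k\in\mathbb N,\ 1\le k\le\ell\}.
\]
This equals $\ell\alpha^{-2-1/\ell}$ for $\ell\le\ln(1/\alpha)$, and has order $\alpha^{-2}\ln(1/\alpha)$ for larger $\ell$.

\begin{fact}[\cite{BS}]\label{fact:zcdp}
\emph{(a)} Adding $\mathsf N(0,\frac{\Delta^2}{2\rho}I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP.
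\emph{(b)} If $P,P'$ are the output laws of a $\rho$-zCDP mechanism on inputs that differ in $m$ entries, then $\KL(P\|P')\le\rho m^2$. If $m=1$ and $\rho\le1$, then also $\chi^2(P\|P')\le e^{2\rho}-1\le7\rho$.
\emph{(c)} A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
\end{fact}

\begin{fact}[Divergences]\label{fact:div}
Both $\KL$ and $\chi^2$ are jointly convex, and $\KL\le\chi^2$. For every bounded random variable $X$, we have $\EE_PX\le\KL(P\|Q)+\ln\EE_Qe^X$.
\end{fact}

\section{Upper Bounds with Few Batch Sizes}\label{sec:upper}

In this section $n_0=\sqrt{s\ln(d)/\rho}$. Fix integers $J,k\ge1$. For each level $j\in\{0,\dots,J\}$, set
\[
U_j=2^{j+1}\lceil n_0\rceil,\qquad \tau_j=2^{-j}/\sqrt s.
\]
Split the levels into at most $k$ intervals, each with at most $\lceil(J+1)/k\rceil$ elements. Choose a median of each interval, and let $j^\circ$ be the median of the interval that contains $j$. Then $|j-j^\circ|\le J/(2k)+1$. The menu consists of the sizes $U_{j^\circ}$. Let $\soft_\tau$ apply the map $y\mapsto\mathrm{sign}(y)(|y|-\tau)_+$ to each coordinate.

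\begin{algorithm}[h]
\caption{\texttt{Thresholded\_Gradient} $E_j(x)$}\label{alg:level}
\begin{algorithmic}
\State Run $r_j=\max\{1,4^{j-j^\circ}\}$ rounds of size $B=U_{j^\circ}$, with all query points equal to $x$
\State In each round, release the mean gradient plus $\mathsf N(0,\frac{2}{\rho B^2}I)$
\State \Return $\soft_{\tau_j}$ of the average of the $r_j$ messages
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\texttt{Multilevel\_SGD}}\label{alg:sgd}
\begin{algorithmic}
\State $x^0=0$, $T=2^J$
\For{$t=0,\dots,T-1$}
\State Draw $j\in[J]$ with probability $2^{-j}$, and $j=0$ with the remaining probability
\State $\cG(x^t)=E_0(x^t)+\mathbf 1_{\{j\ge1\}}\,2^j\big(E_j(x^t)-E_{j-1}(x^t)\big)$, using independent calls
\State $x^{t+1}=\Pi_\cX\big[x^t-\cG(x^t)/\sqrt T\big]$
\EndFor
\State \Return $\hat x=\frac1T\sum_{t<T}x^t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:moments}
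Fix $x$ and let $g=\EE_z\nabla f(x,z)$. Then $\|\EE\cG(x)-g\|^2\lesssim2^{-J}$ and $\EE\|\cG(x)\|^2\lesssim1+J/n_0$. The expected number of gradient evaluations in $\cG(x)$ is $O(\lceil n_0\rceil k2^{J/(2k)})$.
\end{lemma}

\begin{proof}
Algorithm~\ref{alg:level} uses $r_jB=U_j2^{|j-j^\circ|}$ examples. The expected cost of $\cG(x)$ is therefore of order $\lceil n_0\rceil\sum_j2^{|j-j^\circ|}\lesssim\lceil n_0\rceil k2^{J/(2k)}$.

The average of the messages is $\hat g+\xi$, where $\EE\|\hat g-g\|^2\le1/U_j$ and $\xi\sim\mathsf N(0,\sigma^2I)$. Since $r_jB^2\ge U_j^2$, we have $\sigma^2\le\tau_j^2/(2\ln d)$. If $|\xi_i|\le\tau_j$, then $\soft_{\tau_j}(g_i+\xi_i)$ lies between $0$ and $g_i$, and within $2\tau_j$ of $g_i$. Soft thresholding is $1$-Lipschitz, so in all cases
\[
|E_j(x)_i-g_i|\le|\hat g_i-g_i|+(|\xi_i|-\tau_j)_++\min\{|g_i|,2\tau_j\}.
\]
Moreover, $\EE(|\xi_i|-\tau_j)_+^2\le\sigma^2e^{-\tau_j^2/(2\sigma^2)}\le4^{-j}/d$. Hence
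\[
e_j:=\EE\|E_j(x)-g\|^2\le3\Big(\frac1{U_j}+4^{-j}+\sum_i\min\{g_i^2,4\tau_j^2\}\Big).
\]
Since $\|g\|_1\le\sqrt s$, the last sum is at most $2\tau_j\sqrt s$, and so $e_j\lesssim2^{-j}$. The expectations telescope to $\EE\cG(x)=\EE E_J(x)$, which gives the bias bound.

For the second moment, fix $i$ with $g_i\ne0$ and put $y_j=2^{j-1}\sqrt s\,|g_i|$. Then
\[
\sum_j2^j\min\{g_i^2,4\tau_j^2\}=\frac{2|g_i|}{\sqrt s}\sum_j\min\{y_j,1/y_j\}\le\frac{8|g_i|}{\sqrt s}.
\]
Summing over $i$ gives $\sum_j2^je_j\lesssim1+J/n_0$. Finally, $\EE\|\cG(x)\|^2\lesssim1+\sum_j2^je_j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\alpha\le1/2$ and $n_0\ge\ln(1/\alpha)$. For every $\ell$, there is an $\alpha$-accurate $\rho$-zCDP batch method with a menu of at most $\ell$ sizes and budget $O(n_0\Phi_\ell(\alpha))$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:sgd} with the $k$ that attains $\Phi_\ell(\alpha)$. Each round is $\rho$-zCDP by Fact~\ref{fact:zcdp}(a). For a minimizer $x^*$, projected gradient descent satisfies
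\[
\sum_{t<T}\langle\cG(x^t),x^t-x^*\rangle\le\frac{\sqrt T}2+\frac1{2\sqrt T}\sum_{t<T}\|\cG(x^t)\|^2.
\]
By convexity and Lemma~\ref{lem:moments}, $\EE[F(\hat x)-F(x^*)]\lesssim(1+J/n_0)2^{-J/2}$. This is at most $\alpha/4$ when $J$ exceeds $2\log_2(1/\alpha)$ by a large enough constant. The expected cost is then $O(n_0k\alpha^{-2-1/k})$. Halt before the cost exceeds four times this bound. By Markov's inequality, early halting and excess risk above $\alpha$ each have probability at most $1/4$.
\end{proof}

Each example is used once, so the whole run is also $\rho$-zCDP. Taking $\rho\asymp\eps^2/\ln(1/\delta)$ in Fact~\ref{fact:zcdp}(c) gives the approximate-DP upper bounds in Table~\ref{tab:rates}.

\section{Lower Bounds for Batch Methods}\label{sec:lower}

We treat two settings together.
\begin{description}
\item[(zCDP)] The method is $\rho$-zCDP with $\rho\le1$, and $n_0=\sqrt{s\ln(d)/\rho}$.
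\item[(ADP)] The method is $(\eps,\delta)$-DP with $\eps\le1$, and $n_0=\sqrt s/\eps$.
\end{description}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\alpha\le c$ and $d\ge(sn/\alpha)^C$, and in \emph{(ADP)} let $\delta\le cn^{-3}$. If an $\alpha$-accurate batch method has budget $n$ and a menu of at most $\ell\le\infty$ sizes, then
\[
n\gtrsim n_0\,\Phi_\ell(\alpha).
\]
In \emph{(zCDP)}, the same holds for ERM on datasets of any fixed size $|S|\ge\alpha^{-2}$ that is a power of two.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $\alpha\le c$, $\rho\le1/\ln(1/\alpha)$ and $d\ge(s/(\rho\alpha))^{C'}$, for a large absolute constant $C'$. The least budget of an $\alpha$-accurate $\rho$-zCDP batch method with a menu of at most $\ell$ sizes is $\Theta\big(\sqrt{s\ln(d)/\rho}\;\Phi_\ell(\alpha)\big)$.
\end{corollary}

\begin{proof}
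The assumptions give $n_0\ge\ln(1/\alpha)$, so Theorem~\ref{thm:upper} applies. In particular, the least budget $n$ is $O(n_0\alpha^{-3})$. For large $C'$ this implies $d\ge(sn/\alpha)^C$, so Theorem~\ref{thm:lower} applies as well.
\end{proof}

\subsection{Block-Diagonal Instances with Unequal Frequencies}

For a run of a batch method and a frequency $p\in(0,1]$, define the \emph{capacity}
\[
\Lambda(p)=\sum_t\min\{1,(pB_t/n_0)^2\}.
\]
All our lower bounds follow from the next lemma. Its parameter $A$ will be of order $\alpha^{-2}$.

\begin{lemma}\label{lem:master}
Let $A\ge2$, $\eta\in(0,1]$, and $p_1,\dots,p_K\in[1/A,1/2]$ with $\sum_vp_v\le1$. Assume that $d\ge(snA/\eta)^{C_0}$ for a large absolute constant $C_0$, and in \emph{(ADP)} that $\delta\le\eta/(2048n^3)$. Call $v\in[K]$ \emph{starved} in a run if $\Lambda(p_v)\le Ap_v$. There is a random instance on which every batch method with budget $n$ satisfies, with probability at least $3/4$,
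\[
F(\hat x)-\min_\cX F\ \ge\ \frac1{200}\sqrt{\frac\eta A}\,\Big(\sum_{v\text{ starved}}p_v-\eta\Big).
\]
In \emph{(zCDP)}, this also holds for ERM if all the numbers $p_v|S|$ are integers.
\end{lemma}

\paragraph{The loss.}
Block $v$ has $N_v=(M_v+1)s$ \emph{slots}, where $M_v=\lceil808Ap_v/\eta\rceil$. The total number of slots is $N_*=\sum_vN_v\le810sA/\eta$. Put
\[
b=(8N_*)^{-1/2},\qquad\gamma=b/N_*,\qquad W=\lfloor\sqrt d\rfloor,\qquad G=32(n+1)N_*^3.
\]
For large $C_0$ we have
\begin{equation}\label{eq:W}
N_*W\le d,\qquad G\le\eta\sqrt W/200,\qquad\ln W\ge\tfrac13\ln d\ge1.
\end{equation}
Assign distinct coordinates to the triples $(v,i,w)$ with $v\in[K]$, $i\in[N_v]$ and $w\in[W]$. An example of block $v$ is a tuple $z=(v,w_1,\dots,w_{N_v})$, and its loss is
\begin{equation}\label{eq:loss}
f(x,z)=\frac1{\sqrt s}\ \max_{I\subseteq[N_v],\ |I|\le s}\ \sum_{i\in I}\big(2b-i\gamma-x_{v,i,w_i}\big).
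\end{equation}
This function is convex and nonnegative. Let $I$ consist of the $s$ largest positive terms, or of all positive terms if there are fewer, with ties broken by index. We use the subgradient $-s^{-1/2}\sum_{i\in I}\mathbf e_{v,i,w_i}$, which lies in $\Sp$. There is also a null example, whose loss is zero.

\paragraph{The distribution.}
An example belongs to block $v$ with probability $p_v$, and is null with the remaining probability. Each slot $i$ of each block has two hidden \emph{names} $\theta_{i,0},\theta_{i,1}\in[W]$. The hidden parameters of different slots are independent.
\begin{itemize}
\item In (zCDP), the two names are equal and uniform, and $w_i$ is their common value. All examples of a block are then identical. For ERM, the dataset holds $p_v|S|$ copies of the example of block $v$ and is padded with null examples.
\item In (ADP), the two names are independent and uniform. The slot also has an independent angle $\beta_i$, uniform on $[\beta_*,\pi/2-\beta_*]$, where $\sin^2\beta_*=q:=\eta/(128n)$. Each example draws independent bits $\zeta_i$ with $\PP[\zeta_i=1]=\sin^2\beta_i$ and takes $w_i=\theta_{i,\zeta_i}$.
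\end{itemize}

A point $x$ \emph{guesses} the name $w$ for slot $i$ of block $v$ if $|x_{v,i,w}|\ge\gamma/2$. It \emph{hits} the slot if it guesses one of its two names. A point of $\cX$ makes at most $4/\gamma^2=32N_*^3$ guesses, so the queries and the output together make at most $G$. Block $v$ is \emph{solved} if $\hat x$ hits more than $M_vs$ of its slots. We prove the following in Section~\ref{sec:block}.

\begin{lemma}\label{lem:block}
Each block is both solved and starved with probability at most $\eta/4$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Let $x^*$ equal $2b$ on the coordinates of all hidden names, and zero elsewhere. Then $\|x^*\|^2\le8b^2N_*=1$ and $F(x^*)=0$.

If block $v$ is not solved, then $\hat x$ fails to hit at least $s$ of its slots. For every example of the block, the corresponding terms in \eqref{eq:loss} exceed $b-\gamma/2\ge b/2$. So the example has loss at least $\sqrt s\,b/2\ge\sqrt{\eta/A}/200$. By Lemma~\ref{lem:block} and Markov's inequality, with probability at least $3/4$ the blocks that are both solved and starved have total frequency at most $\eta$.
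\end{proof}

\subsection{Choosing the Frequencies}

On a logarithmic scale, the capacity takes the form
\begin{equation}\label{eq:kernel}
\frac{\Lambda(2^{-u})}{2^{-u}}=\sum_t\frac{B_t}{n_0}\,2^{-|u-\log_2(B_t/n_0)|}.
\end{equation}
We place one frequency in each gap of the menu, and give more weight to the wider gaps.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eta=1/4$, and let $A=2^{j_1}$ be the largest power of two strictly below $(1600\alpha)^{-2}$. Suppose that in every run the starved blocks have total frequency at least $1/2$. Then Lemma~\ref{lem:master} gives excess risk at least $1/(1600\sqrt A)>\alpha$ with probability at least $3/4$, so the method is not $\alpha$-accurate. We construct such frequencies when $n$ is small. They will be powers of two, so the integrality condition for ERM holds.

Let $j_0=\lceil\log_2(8\min\{\ell,j_1\})\rceil$, $\cJ=\{j_0,\dots,j_1\}$ and $k=\min\{\ell,|\cJ|\}$. For small $c$ we have $j_1/2\le|\cJ|\le j_1$, and therefore $8k\le2^{j_0}\le32k$. For each size $B$ in the menu, round $\log_2(B/n_0)$ to the nearest element of $\cJ$. This increases its distance to any point of $\cJ$ by at most $1/2$. The rounded values lie in a set of $k$ elements $y_1<\dots<y_k$ of $\cJ$.

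Put $u_0=j_0$, $u_k=j_1$, and $u_i=\lfloor(y_i+y_{i+1})/2\rfloor$ for $0<i<k$. Put $\Delta_0=y_1-u_0$, and $\Delta_i=u_i-y_i$ for $1\le i\le k$. For $0<i<k$ we have $y_{i+1}-u_i\in\{\Delta_i,\Delta_i+1\}$, so
\[
\Delta_0+\Delta_k+2\sum_{0<i<k}\Delta_i\ge j_1-j_0-k.
\]
The left side is a sum of $2k$ numbers. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:Z}
Z:=\sum_{i=0}^k2^{\Delta_i}\ \ge\ k\,2^{(j_1-j_0-k)/(2k)}\ \ge\ \frac k8\,A^{1/(2k)}.
\end{equation}
Since the $y_r$ are distinct integers, $|u_i-y_r|-\Delta_i$ is at least $i-r$ when $i\ge r$, and at least $r-1-i$ when $i<r$. Hence
\begin{equation}\label{eq:four}
\sum_{i=0}^k2^{\Delta_i-|u_i-y_r|}\le4\qquad\text{for every }r\in[k].
\end{equation}

For each $i$, take $\lfloor2^{u_i+\Delta_i}/Z\rfloor$ blocks of frequency $2^{-u_i}$. The total frequency is at most $1$, and at least $1-(k+1)2^{-j_0}\ge3/4$. By \eqref{eq:kernel} and \eqref{eq:four}, in every run the blocks that are not starved have total frequency at most
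\[
\sum_{i=0}^k\frac{2^{\Delta_i}}Z\cdot\frac{\Lambda(2^{-u_i})}{A\,2^{-u_i}}\le\frac{8n}{n_0ZA}.
\]
If $n\le n_0ZA/32$, the starved blocks thus have total frequency at least $1/2$. So an $\alpha$-accurate method has $n>n_0ZA/32$. By \eqref{eq:Z}, this is $\gtrsim n_0k\alpha^{-2-1/k}\ge n_0\Phi_\ell(\alpha)$.
\end{proof}

\subsection{Adaptive Menus and the Distribution of Batch Sizes}

The exponents do not improve if the method chooses its menu during the run.

\begin{proposition}\label{prop:adaptive}
Fix $\ell<\infty$, and assume the conditions of Theorem~\ref{thm:lower} on $\alpha,d,\delta$, with $c$ depending on $\ell$. If an $\alpha$-accurate batch method with budget $n$ uses at most $\ell$ distinct sizes in each run, then $n=\Omega_\ell(n_0\alpha^{-2-1/\ell})$.
\end{proposition}

\begin{proof}
Take $\eta=1/(4\ell+4)$, and let $A=2^{j_1}$ be the largest power of two strictly below $\eta^3(200\alpha)^{-2}$. Let $j_0=\lceil\log_2(2\ell+2)\rceil$ and $\Delta=\lfloor(j_1-j_0)/\ell\rfloor$. For $0\le i\le\ell$, put $u_i=j_0+i\Delta$ and take $\lfloor2^{u_i}/(\ell+1)\rfloor$ blocks of frequency $2^{-u_i}$. Each of these $\ell+1$ groups has total frequency at least $2\eta$.

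In every run, some $u_i$ is at distance at least $\Delta/2$ from all the values $\log_2(B_t/n_0)$. If $n\le n_0A2^{\Delta/2}$, then \eqref{eq:kernel} shows that this group is starved. Lemma~\ref{lem:master} then gives excess risk at least $\eta^{3/2}/(200\sqrt A)>\alpha$ with probability at least $3/4$. Hence $n>n_0A2^{\Delta/2}$.
\end{proof}

In \cite{GGKKM}, the batch sizes depend only on the coins, and each dyadic scale receives about the same share of the budget in expectation. Every efficient schedule of this kind must spread its budget in a similar way.

\begin{proposition}\label{prop:profile}
Assume the conditions of Theorem~\ref{thm:lower} on $\alpha,d,\delta$. Consider an $\alpha$-accurate batch method with budget $n=\kappa n_0\alpha^{-2}$, whose sequence of batch sizes depends only on its coins. For every $U\in[n_0,n_0\alpha^{-2}]$, the batches whose size is within a factor $O(\kappa)$ of $U$ use $\Omega(n/\kappa)$ examples in expectation.
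\end{proposition}

\begin{proof}
Take $\eta$ and $A=2^{j_1}$ as in the proof of Theorem~\ref{thm:lower}. Choose $u\in[j_1]$ with $2^un_0\asymp U$, and take $2^u$ blocks of frequency $2^{-u}$. By Lemma~\ref{lem:master} and accuracy, they are starved with probability at most $3/4$. The law of the batch sizes does not depend on the instance, so \eqref{eq:kernel} gives
\[
\EE\sum_tB_t\min\{B_t/U,\,U/B_t\}\gtrsim n_0A\gtrsim n/\kappa.
\]
Batches whose size is not within a factor $C_1\kappa$ of $U$ contribute at most $n/(C_1\kappa)$ to the sum. Taking $C_1$ to be a large constant proves the claim.
\end{proof}

\section{Analysis of a Single Block}\label{sec:block}

We now prove Lemma~\ref{lem:block}. Fix a block, write $p,M,N$ for its parameters, and put $\lambda=Ap\ge1$. Condition on the coins of the method and on the hidden parameters of all other blocks. Make the method stop and output $0$ just before any round that would cause $\Lambda(p)>\lambda$ or exceed the budget. This changes no run in which the block is starved. It therefore suffices to show that the modified method solves the block with probability at most $\eta/4$.

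Call a round \emph{large} if $pB_t>n_0$, and \emph{small} otherwise. Whatever messages the method receives,
\begin{equation}\label{eq:cap}
\#\{\text{large rounds}\}\le\lambda,\qquad\sum_{t\text{ small}}(pB_t)^2\le n_0^2\lambda.
\end{equation}

We compare the true run with a \emph{truncated run}. It maintains a set $R$ of slots, initially empty. At any moment, the \emph{visible} slots are $V=\{1,\dots,\min\{N,|R|+s\}\}$, and the \emph{frontier} is $V\setminus R$. A round has three steps.
\begin{enumerate}
\item The method chooses its queries. The slots of the current frontier that they hit are added to $R$, all at once. We say that these slots are \emph{found}.
\item The batch is drawn and the message is computed. For examples of our block, the maximum in \eqref{eq:loss} is restricted to $I\subseteq V$.
\item If the round is large, the whole frontier is added to $R$.
\end{enumerate}
At the end, step 1 is applied to $\hat x$. We always have $R\subseteq V$, and the frontier has exactly $s$ slots unless $V=[N]$. Let $H$ be the number of found slots in the truncated run.

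\begin{lemma}\label{lem:trunc}
The true run solves the block with probability at most $(\EE H+s\lambda)/(Ms)+2G/W$.
\end{lemma}

\begin{proof}
Say that a \emph{skip} occurs if, in some step 1, a point hits a slot that was not visible at the start of that step. Up to that moment the truncated run has not used the names of this slot, so each of them is still uniform. A union bound over the guesses shows that a skip has probability at most $2G/W$.

Suppose that no skip occurs. In step 2, the current queries then hit no slot outside $R$. Let $i$ be in the frontier and let $i'\notin V$, so that $i<i'$. At each current query, the term of $i$ in \eqref{eq:loss} exceeds $2b-i\gamma-\gamma/2>0$, and the term of $i'$ is smaller than this number. If $V\ne[N]$, there are $s$ such slots $i$, so the restriction to $V$ does not change the subgradient. Hence the two runs coincide when they use the same randomness.

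If the block is solved and no skip occurs, then $|R|>Ms$ at the end. By \eqref{eq:cap}, $|R|\le H+s\lambda$. Markov's inequality completes the proof.
\end{proof}

It remains to bound $\EE H$. From here on we work with the truncated run.

\subsection{Concentrated DP}

\begin{lemma}\label{lem:kl}
In \emph{(zCDP)}, consider step 2 of a round of size $B$. Let $P$ be the law of the message, given the names and the earlier messages. There is a law $P^0$, depending on the earlier messages but not on the names of the block, such that $\KL(P\|P^0)\le16\rho(pB)^2$.
\end{lemma}

\begin{proof}
Let $m$ be the number of examples of the block in the batch, and let $\mu=pB$. In both SO and ERM, $\EE m=\mu$ and $\EE[m(m-1)]\le\mu^2$.

If $\mu\ge1/2$, let $P^0$ be the law of the message when the gradients of these $m$ examples are replaced by zero. By convexity and Fact~\ref{fact:zcdp}(b), $\KL(P\|P^0)\le\rho\,\EE m^2\le3\rho\mu^2$.

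If $\mu<1/2$, let $P^j$ be the law of the message given $m=j$, and let $\pi_j=\PP[m=j]$. Take a batch with $m=j$ and redraw its $j$ examples of the block from outside the block. The result is distributed as a batch with $m=0$. In ERM we redraw without replacement, which is possible because $B<1/(2p)\le|S|/2\le(1-p)|S|$. Convexity and Fact~\ref{fact:zcdp}(b) give $\KL(P^j\|P^0)\le\rho j^2$ and $\chi^2(P^1\|P^0)\le7\rho$. For $w\in[0,1]$ it follows that
\[
\KL\big((1-w)P^0+wP^1\,\big\|\,P^0\big)\le w^2\chi^2(P^1\|P^0)\le7\rho w^2.
\]
Group the terms $j=0,1$ in the mixture $P=\sum_j\pi_jP^j$. Since $\pi_0\ge1/2$ and $\pi_1\le\mu$,
\[
\KL(P\|P^0)\le\frac{7\rho\pi_1^2}{\pi_0+\pi_1}+\rho\sum_{j\ge2}\pi_jj^2\le14\rho\mu^2+2\rho\,\EE[m(m-1)]\le16\rho\mu^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Hz}
In \emph{(zCDP)}, $\EE H\le100s\lambda$.
\end{lemma}

\begin{proof}
Let $\PP$ be the joint law of the names and the messages, which together determine $H$. Let $\QQ$ be their law when, in each small round, the message is drawn from $P^0$ instead. By the chain rule, Lemma~\ref{lem:kl} and \eqref{eq:cap},
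\[
\KL(\PP\|\QQ)\le16\rho n_0^2\lambda=16s\lambda\ln d.
\]
Under $\QQ$, expose the run as follows. In step 1, test the guesses for frontier slots one at a time. At the start of step 2 of a large round, expose the names of the frontier. Each message then depends only on names that are already exposed. So an unexposed name is conditionally uniform on the values not yet ruled out, and each guess finds a new slot with conditional probability at most $1/(W-G)\le2/W$. By \eqref{eq:W},
\[
\EE_\QQ\,W^{H/2}\le(1+2/\sqrt W)^G\le e.
\]
Fact~\ref{fact:div} gives $\frac12\ln(W)\,\EE_\PP H\le16s\lambda\ln d+1$. The claim follows from \eqref{eq:W} and $s\lambda\ge1$.
\end{proof}

\subsection{Approximate DP}

Consider step 2 of a round of size $B$, and condition on the names, the angles and the earlier messages. We regard the bits $\zeta_i$ as part of an example $z$. The derivative of the log-probability of $z$ with respect to $\beta_i$ is
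\[
\psi_i(z)=\begin{cases}2\cot\beta_i&\text{if $z$ is in the block and $\zeta_i=1$,}\\-2\tan\beta_i&\text{if $z$ is in the block and $\zeta_i=0$,}\\0&\text{otherwise.}\end{cases}
\]
Given that $z$ is in the block, these scores are independent, with mean $0$ and variance $4$. Let $\psi(z)$ be the vector of scores of the frontier slots, so that $\|\psi(z)\|^2\le4s/q$.

The law of the message $Y$ is a finite mixture whose weights are smooth and positive functions of the angles. Its score with respect to the frontier angles is therefore $\bar\psi(Y)=\EE[\sum_{j\le B}\psi(z_j)\mid Y]$. Let $\cI=\EE\|\bar\psi(Y)\|^2$ be the total Fisher information of the round about these angles.

\begin{lemma}\label{lem:fisher}
In \emph{(ADP)}, $\cI\le6(\eps pB)^2+16\delta sB^2/q$.
\end{lemma}

\begin{proof}
We have $\cI=\sum_j\EE X_j$, where $X_j=\langle\bar\psi(Y),\psi(z_j)\rangle$. Let $Y'$ be the message when $z_j$ is replaced by an independent copy, and put $X_j'=\langle\bar\psi(Y'),\psi(z_j)\rangle$. Both $|X_j|$ and $|X'_j|$ are at most $\Xi=4Bs/q$. The message $Y'$ has the law of $Y$ and is independent of $z_j$. Since $z_j$ is in the block with probability $p$,
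\[
\EE X_j'=0,\qquad\EE|X_j'|\le2p\,\EE\|\bar\psi(Y')\|\le2p\sqrt\cI.
\]
Condition on the examples, apply privacy to the tail events of $X_j$ and $X'_j$, and integrate over $[0,\Xi]$. This gives
\[
\EE(X_j)_+\le e^\eps\,\EE(X_j')_++\delta\Xi,\qquad\EE(X_j)_-\ge e^{-\eps}\,\EE(X_j')_--\delta\Xi.
\]
Since $\EE(X'_j)_+=\EE(X'_j)_-=\frac12\EE|X'_j|$, we get $\EE X_j\le\sinh(\eps)\,\EE|X_j'|+2\delta\Xi$. Summing over $j$ and using $\sinh\eps\le1.2\eps$ yields
\[
\cI\le2.4\,\eps pB\sqrt\cI+8\delta sB^2/q.
\]
The claim follows because $\cI\le u\sqrt\cI+u'$ implies $\cI\le u^2+2u'$.
\end{proof}

\begin{lemma}\label{lem:Ha}
In \emph{(ADP)}, $\EE H\le18s\lambda+4N(nq+G/W)$.
\end{lemma}

\begin{proof}
Fix a slot $i$. Let $\mathcal E$ be the event that it is found through a guess of $\theta_{i,1}$, and let $h(\beta)=\PP[\mathcal E\mid\beta_i=\beta]$. We show that $h(\beta_*)$ is small, and that $h$ can grow only if the messages carry information about $\beta_i$.

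Suppose that $\beta_i=\beta_*$. With probability at least $1-nq$, no drawn example has $\zeta_i=1$, and the run agrees with one in which $\zeta_i$ is always $0$. In the latter run, $\theta_{i,1}$ has no effect until it is guessed. Hence
\begin{equation}\label{eq:end}
h(\beta_*)\le nq+G/W.
\end{equation}

Next, stop the run as soon as slot $i$ is found, or lies in the frontier at the start of step 2 of a large round. In the second case it can never be found. Consider the record that consists of all names, the angles other than $\beta_i$, and the messages before the stop. This record determines $\mathcal E$. Its law depends on $\beta_i$ only through the small rounds in which $i$ is in the frontier during step 2. Call this set of rounds $\mathcal T_i$. The score of the record is $\sum_{t\in\mathcal T_i}\bar\psi_i(Y_t)$, a bounded sum of martingale differences. Its Fisher information is thus
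\[
\cI^{(i)}(\beta)=\EE\Big[\sum_{t\in\mathcal T_i}\bar\psi_i(Y_t)^2\ \Big|\ \beta_i=\beta\Big].
\]
The derivative $h'$ is the expectation of $\mathbf 1_{\mathcal E}$ times the score. So $|h'|\le\sqrt{h\,\cI^{(i)}}$ by the Cauchy--Schwarz inequality. Integrate this over the range of $\beta_i$, which has length at most $\pi/2$. For every $\beta$ in that range we obtain
\[
\sqrt{h(\beta)}\le\sqrt{h(\beta_*)}+\frac\pi4\sqrt{\EE\,\cI^{(i)}(\beta_i)}.
\]
The same argument applies to $\theta_{i,0}$, starting from the endpoint $\pi/2-\beta_*$. With \eqref{eq:end}, this gives
\begin{equation}\label{eq:found}
\PP[i\text{ is found}]\le4(nq+G/W)+\frac{\pi^2}4\,\EE\,\cI^{(i)}(\beta_i).
\end{equation}

Finally, let $\cI_t$ be the quantity $\cI$ for round $t$. By Lemma~\ref{lem:fisher} and \eqref{eq:cap},
\[
\sum_i\EE\,\cI^{(i)}(\beta_i)=\EE\sum_{t\text{ small}}\cI_t\le6\eps^2n_0^2\lambda+\frac{16\delta sn^2}q\le7s\lambda.
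\]
The last step uses $\eps^2n_0^2=s$ and $\delta\le\eta/(2048n^3)=q/(16n^2)$. Summing \eqref{eq:found} over the $N$ slots proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Combine Lemma~\ref{lem:trunc} with Lemma~\ref{lem:Hz} or Lemma~\ref{lem:Ha}, and use $N\le2Ms$. In either setting, the modified method solves the block with probability at most
\[
\frac{101\lambda}M+8nq+\frac{10G}W\le\frac\eta8+\frac\eta{16}+\frac\eta{20}<\frac\eta4.\qedhere
\]
\end{proof}

\end{document}
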